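# Necessary and Sufficient Synchronisation Schedules for Achieving Optimal Regret in Stochastic Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study index algorithms for Bernoulli bandits (with means below 1 and an unknown horizon) in which the arms pool their data only at rounds $T_1<T_2<\cdots$ fixed in advance. Between these synchronisations, an arm's index depends on no new data but its own. We determine exactly which schedules permit optimal regret. With three or more arms, the Lai–Robbins constant is attainable on all instances if and only if $T_{k+1}\le T_k^{2+o(1)}$, and logarithmic regret if and only if $T_{k+1}\le T_k^{O(1)}$. With two arms, each is attainable if and only if $\ln T_{k+1}=o(T_k)$. Worst-case regret $O(\sqrt T)$ is attainable if and only if $T_{k+1}=O(T_k)$. If synchronisations may instead be called on demand, within a budget that holds on every run, the least budget for optimal regret is $\Theta(\log^*T)$ for any fixed number of arms.

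## 1 Stochastic Bandits with Scheduled Synchronisation

Fix $n\ge2$ arms with Bernoulli rewards. An instance $I\in\overline{\mathcal I}=[0,1)^n$ lists their means $p_a$. Write $p_\star=\max_ap_a$ and $\Delta_a=p_\star-p_a$, and let $N_a(T)$ count the pulls of arm $a$ in rounds $0,\dots,T-1$. The regret of an algorithm $L$ is
$$R^T_{L,I}=\sum_a\Delta_a\,\mathbb E_{I}[N_a(T)].$$
With $\mathrm{kl}$ denoting the Bernoulli Kullback–Leibler divergence, put
$$c_a(I)=\frac{\Delta_a}{\mathrm{kl}(p_a,p_\star)}\quad(a\text{ non-optimal}),\qquad c(I)=\sum_{a:\Delta_a>0}c_a(I).$$
We call $L$ *consistent* if $R^T_{L,I}\le T^{o(1)}$, *logarithmic* if $R^T_{L,I}=O(\ln T)$, and *optimal* if $\limsup_T R^T_{L,I}/\ln T\le c(I)$, in each case for every $I\in\overline{\mathcal I}$. No consistent algorithm improves on $c(I)$ (Lai and Robbins, 1985).

Kalyanakrishnan (2019) asks which features a successful algorithm must have, and shows that it can never stop returning to arms that look inferior. An optimal algorithm must also return to them at the right times, which an arm cannot read off its own record while it waits. Indeed, Gore and Kalyanakrishnan (2026) show that polylogarithmic regret on all instances is impossible if each index depends only on its own arm's history and is recomputed only when that arm is pulled. Some global information is therefore needed. We ask how often it must be supplied.

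**Definition 1.** A *schedule* $S$ is a sequence of integers $0=T_0<T_1<T_2<\cdots$. Rounds $T_k,\dots,T_{k+1}-1$ form *epoch* $k$. An algorithm is *$S$-local* if it always pulls the arm with the smallest index, breaking ties by label, where in epoch $k$ the index of arm $a$ is a $[-\infty,\infty]$-valued function of

- the label $a$ and a random seed shared by all the arms,
- the entire history before round $T_k$, and
- the string of rewards that $a$ has returned since round $T_k$.

We say that the arms *synchronise* at $T_1,T_2,\dots$. If $T_k=k$, every algorithm is $S$-local. The table gives the conditions, which we prove necessary and sufficient, for an $S$-local algorithm to meet each target. Here $\log^*T$ is the number of logarithms needed to bring $T$ down to at most 1.

| Target | Arms | Condition on $S$ | Fewest synchronisations by round $T$ |
|---|---|---|---|
| Optimal | $n\ge3$ | $T_{k+1}\le T_k^{2+o(1)}$ | $(1+o(1))\log_2\ln T$ |
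| Logarithmic | $n\ge3$ | $T_{k+1}\le T_k^{O(1)}$ | $\Theta(\ln\ln T)$ |
| Optimal, or logarithmic | $n=2$ | $\ln T_{k+1}=o(T_k)$ | $\log^*T+O(1)$ |
| Worst-case $O(\sqrt T)$ | $n\ge2$ | $T_{k+1}=O(T_k)$ | $\Theta(\ln T)$ |

The exponent 2 has an informal explanation. By round $T$, an optimal algorithm has dismissed each inferior-looking arm with error probability about $1/T$. One such error can be repaired locally, because the overlooked arm can take over. But doing so halts the exploration of the other arms, so a second error stays hidden until the next synchronisation. Two errors have probability about $1/T^2$, and hence that synchronisation must come by about round $T^2$.

## 2 Notation and Background

This section collects the tools that we use. Unless called universal, constants may depend on $n$, the schedule, the algorithm and the fixed instances under discussion.

### 2.1 Random Variables and Constants

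Each arm has its own *tape* of independent rewards, whose $v$-th entry is returned on its $v$-th pull. The tapes and the seed are independent.

- $\hat p_a(v)$ is the mean of the first $v$ entries of $a$'s tape.
- The *evidence* that $a$ lies below $\theta$ is $e_a(v,\theta)=v\,\mathrm{kl}(\hat p_a(v),\theta)$ if $v\ge1$ and $\hat p_a(v)<\theta$, and $0$ otherwise. In the first case we read the value as $\infty$ when $\theta\ge1$. Evidence is non-decreasing in $\theta$.
- For non-optimal $a$, let $X_a(t)=\mathrm{kl}(p_a,p_\star)N_a(t)/\ln t$. Thus $R^t_{L,I}/\ln t=\sum_{a:\Delta_a>0}c_a(I)\,\mathbb E_I[X_a(t)]$.
- $\Delta_{\min}(I)$ is the smallest positive $\Delta_a$.

**Lemma 1.** *(i) Let $0<\theta<p_a<1$ and $Z=\sup_ve_a(v,\theta)$. There are $C,\eta>0$ such that for all $x>0$,*
$$\mathbb P\{Z\ge x\}\le Ce^{-(1+\eta)x}\quad\text{and}\quad\mathbb E[e^Z\mathbf 1\{Z\ge x\}]\le Ce^{-\eta x}.$$
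*(ii) Let $\xi,x>0$ and $p_a+\xi<\theta<1$. The expected number of $v\ge0$ with $e_a(v,\theta)\le x$ is at most $x/\mathrm{kl}(p_a+\xi,\theta)+1+1/(2\xi^2)$.*

*Proof.* (i) Put $\beta=\mathrm{kl}(\theta,p_a)/2$ and $\eta=\beta/\mathrm{kl}(0,\theta)$. The function $y\mapsto\mathrm{kl}(y,p_a)-\mathrm{kl}(y,\theta)$ is decreasing, so for $y\le\theta$,
$$\mathrm{kl}(y,p_a)\ge\mathrm{kl}(y,\theta)+2\beta\ge(1+\eta)\,\mathrm{kl}(y,\theta)+\beta.$$
Chernoff's bound gives $\mathbb P\{e_a(v,\theta)\ge x\}\le e^{-(1+\eta)x-\beta v}$. Summing over $v$ proves the first claim, and integrating the tail proves the second.

(ii) If $v>x/\mathrm{kl}(p_a+\xi,\theta)$, then $e_a(v,\theta)\le x$ requires $\hat p_a(v)>p_a+\xi$. This has probability at most $e^{-2v\xi^2}$. Sum over $v$. □

### 2.2 Change of Measure

Let $\mathbb Q$ and $\mathbb P$ be two laws of the seed and the first $t$ rounds under the same algorithm, and let $\Lambda=\ln(d\mathbb Q/d\mathbb P)$. When the seed has the same law under both, the algorithm's factors cancel, as in Section 2.2 of Kalyanakrishnan (2019). Then $\Lambda$ is the sum of the log-likelihood ratios of the observed rewards.

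For every event $F$ we have $\mathbb Q(F\cap\{\Lambda\le x\})\le e^x\mathbb P(F)$. If $\mathbb P$ is the law $\mathbb P_J$ on an instance $J$, Markov's inequality gives
$$\mathbb Q\{\Lambda\le x,\text{ and at least }u\text{ of the first }t\text{ pulls are non-optimal in }J\}\le\frac{e^xR^t_{L,J}}{\Delta_{\min}(J)\,u}.\tag{1}$$

Let $\Lambda_a(v)$ be the log-likelihood ratio, of $p_a$ against some $p'\in(0,1)$, of the first $v$ entries of a tape with mean $p_a$. By the strong law of large numbers,
$$\frac1N\max_{v\le N}\Lambda_a(v)\to\mathrm{kl}(p_a,p')\quad\text{almost surely.}\tag{2}$$

These facts yield the bound of Lai and Robbins (1985): if $L$ is consistent and $a$ is non-optimal, then
$$\mathbb P_I\{X_a(t)\le s\}\to0\quad\text{for every }s<1.\tag{3}$$
Indeed, take $\tau\in(s,1)$, and form $J$ by raising $p_a$ to a value $p'>p_\star$ with $s\,\mathrm{kl}(p_a,p')<\tau\,\mathrm{kl}(p_a,p_\star)$. Then (1) and (2) bound the probability by $o(1)+t^{\tau-1+o(1)}$.

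We also need a second-moment bound. Suppose the seed has the same law under $\mathbb Q$ and $\mathbb P$. Suppose that in every history the reward means differ on at most $N$ pulls, by at most $d$, and that on those pulls the mean under $\mathbb P$ lies in $[1/4,3/4]$. Each such pull multiplies the conditional second moment of $e^\Lambda$ by at most $1+16d^2/3$. By the Cauchy–Schwarz inequality,
$$\mathbb Q(F)^2\le e^{6Nd^2}\,\mathbb P(F).\tag{4}$$

### 2.3 Order of Pulls between Synchronisations

Fix $T<T'$. A *start* is a random seed and history of length $T$ after which, whatever rewards follow, no synchronisation occurs at rounds $T+1,\dots,T'-1$. Let $\mathbb Q_J$ be the law of the run that continues from the start with fresh rewards from instance $J$. Throughout Section 3 we take $T=T_k$ and $T'=T_{k+1}$, and generate the start by running the algorithm on an instance $I$. In that case $\mathbb Q_I=\mathbb P_I$.

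A *chain* is a list of triples $(a_j,q_j,u_j)$, $0\le j\le m$, each comprising an arm, a mean and a positive integer. We require $a_j\ne a_{j-1}$, $a_m\ne a_0$ and $T\le u_m\le T'$. For $1\le j\le m$, the $j$-th *link* is the event
$$A_j=\{N_{a_j}(t)\ge u_j\text{ and }N_{a_{j-1}}(t)<u_{j-1}\text{ for some }t\in[T,T']\}.$$
Provided that $u_{j-1}\le u_j$ and $T\le2u_j\le T'$,
$$A_j\text{ fails only if at least }u_{j-1}\text{ of the first }2u_j\text{ pulls avoid }a_j.\tag{5}$$

The next lemma joins links that were observed on different instances. It is the only property of local algorithms that our lower bounds use.

**Lemma 2.** *For $1\le j\le m$, let $J_j$ be an instance in which $a_j$ and $a_{j-1}$ have means $q_j$ and $q_{j-1}$. Let $J$ be an instance in which $a_m$ and $a_0$ have means $q_m$ and $q_0$. For every event $E$ determined by the start,*
$$\mathbb Q_J\big(E\cap\{N_{a_0}(u_m)<u_0\}\big)\ge\mathbb Q_{J_1}(E\cap A_1)-\sum_{j=2}^m\mathbb Q_{J_j}(E\setminus A_j).$$

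*Proof.* Draw one start, and independent tapes $y_0,\dots,y_m$ with means $q_0,\dots,q_m$. Realise $\mathbb Q_{J_j}$ by feeding $y_j$ to $a_j$ and $y_{j-1}$ to $a_{j-1}$ after the start. Realise $\mathbb Q_J$ likewise with $y_m$ and $y_0$. All other arms get independent tapes.

Compare indices as pairs (value, label), so that distinct arms never tie. Let $M_j$ be the largest index that $a_j$, when fed $y_j$, holds at the counts $N_{a_j}(T),\dots,u_j-1$. If this range is empty, let $M_j$ lie below all indices. By locality, $M_j$ depends only on the start and on $y_j$.

Consider a run that feeds $y_i$ and $y_j$ to distinct arms $a_i$ and $a_j$. We claim that if $N_{a_j}(t)\ge u_j$ and $N_{a_i}(t)<u_i$ for some $t\in[T,T']$, then $M_j<M_i$. The range defining $M_i$ is non-empty, so the claim is clear if that of $M_j$ is empty. Otherwise $a_j$ was pulled at some round in $[T,t)$ while holding $M_j$. At that round $a_i$ held a larger index, which was at most $M_i$.

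Hence, if each $A_j$ occurs in its own run, then $M_m<\dots<M_0$. If also $N_{a_0}(u_m)\ge u_0$ in the run for $J$, then $N_{a_m}(u_m)<u_m$, and the claim gives $M_0<M_m$, which is impossible. A union bound completes the proof. □

## 3 Necessary and Sufficient Conditions

### 3.1 Conditions on the Schedule

Define
$$\rho=\limsup_{k\to\infty}\frac{\ln T_{k+1}}{\ln T_k},\qquad\gamma=\max\Big\{1,\frac{\sqrt{1+4\rho}-1}{2}\Big\}.$$
Thus $\gamma$ is the least number in $[1,\infty]$ with $\gamma+\gamma^2\ge\rho$, and $\gamma=1$ exactly when $\rho\le2$.

**Definition 2.** We consider four conditions on $S$.

- $S1$: $\rho\le2$.
- $S2$: $\rho<\infty$.
- $S3$: $(\ln T_{k+1})/T_k\to0$.
- $S4$: $\sup_{k\ge1}T_{k+1}/T_k<\infty$.

An algorithm is free to ignore synchronisations. Keep the first one at or after round 3, and thereafter the first one whose round is at least three times that of the last one kept. If $T_{k+1}$ is kept next after $T_j$, then $T_k<3T_j$. So this thinning does not increase $\rho$, and it preserves $S3$ and $S4$. When constructing algorithms we may therefore assume that
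$$T_1\ge3\quad\text{and}\quad T_{k+1}\ge3T_k.\tag{6}$$
Our algorithms pull the arms in rotation during epoch 0.

### 3.2 Necessity with Three or More Arms

By (3), consistency forces each $X_a$ to be at least about 1. When $\rho>2$, it imposes a further requirement on each *pair* of non-optimal arms.

**Lemma 3.** *Let $L$ be consistent and $S$-local, let $1<s<\sigma<\gamma$, and put $U_k=\lceil T_k^\sigma\rceil$. There is an infinite set $K$ such that for every $I\in\overline{\mathcal I}$ and all distinct non-optimal arms $b,b'$,*
$$\mathbb P_I\{X_b(T_k)\le s\text{ and }X_{b'}(U_k)\le s\}\to0\quad\text{as }k\to\infty\text{ in }K.$$

*Proof.* Choose $\lambda$ with $\sigma+\sigma^2<\lambda<\rho$, and let $K=\{k:T_{k+1}\ge2\lceil T_k^\lambda\rceil\}$. For $k\in K$, write $T=T_k$ and $U=U_k$, and generate the start on $I$.

Take $\tau\in(s,\sigma)$. Take $p_\star<p'<p''<1$ so close to $p_\star$ that
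$$s\,\mathrm{kl}(p_a,p'')<\tau\,\mathrm{kl}(p_a,p_\star)\quad\text{for }a\in\{b,b'\}.$$
Form $I'$ from $I$ by raising the mean of $b$ to $p'$. Form $I''$ from $I'$ by raising the mean of $b'$ to $p''$. Let $\Lambda_b$ compare $p_b$ with $p'$, let $\Lambda_{b'}$ compare $p_{b'}$ with $p''$, and set
$$E=\{X_b(T)\le s\text{ and }\Lambda_b(N_b(T))\le\tau\ln T\}.$$
By (2), $E$ differs from $\{X_b(T)\le s\}$ by an event of probability $o(1)$.

For an optimal arm $a$ of $I$, consider the chain $(b',p_{b'},u_0)$, $(a,p_\star,u_1)$, $(b,p',u_2)$, where
$$u_0=\Big\lfloor\frac{s\ln U}{\mathrm{kl}(p_{b'},p_\star)}\Big\rfloor+1,\qquad u_1=\Big\lceil\frac U{2n}\Big\rceil,\qquad u_2=\lceil T^\lambda\rceil.$$
Take $J_1=I$ and $J_2=J=I'$.

The log-likelihood ratio of $\mathbb Q_{I'}$ against $\mathbb P_{I'}$ is $\Lambda_b(N_b(T))$. Since $b$ is the only optimal arm of $I'$, (1), (5) and consistency give
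$$\mathbb Q_{I'}(E\setminus A_2)\le T^{\tau+o(1)}/u_1\to0.$$

Against $\mathbb P_{I''}$, over $u_2$ rounds, the log-likelihood ratio of $\mathbb Q_{I'}$ has the extra term $\Lambda_{b'}(N_{b'}(u_2))$. By (2), $\max_{v<u_0}\Lambda_{b'}(v)\le\tau\ln U$ with probability $1-o(1)$. Since $b'$ is the only optimal arm of $I''$, (1) gives
$$\mathbb Q_{I'}\big(E\cap\{N_{b'}(u_2)<u_0\}\big)\le o(1)+\frac{T^\tau U^\tau T^{o(1)}}{u_2-u_0}=o(1)+T^{\tau+\tau\sigma-\lambda+o(1)}\to0.$$

Lemma 2 now shows that $\mathbb P_I(E\cap A_1)\to0$, for each optimal arm $a$. By consistency on $I$, with probability $1-o(1)$ some optimal arm $a$ has $N_a(U)\ge u_1$. If in addition $X_{b'}(U)\le s$, then $A_1$ occurs for that arm, at $t=U$. Summing over the optimal arms proves the lemma. □

**Corollary 1.** *If $L$ is consistent and $S$-local, and $I\in\overline{\mathcal I}$ has at least two non-optimal arms, then*
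$$\limsup_{T\to\infty}\frac{R^T_{L,I}}{\ln T}\ge c(I)+(\gamma-1)\min\Big\{\frac{c(I)}2,\ c(I)-\max_ac_a(I)\Big\}.$$

*Proof.* For $\gamma=1$ this follows from (3). Otherwise take $s,\sigma,K$ as in Lemma 3, and let $\epsilon>0$. With probability tending to 1 along $K$, every $X_a(T_k)$ and $X_a(U_k)$ is at least $1-\epsilon$, and none of the events in Lemma 3 occurs. Then the sets $\{a:X_a(T_k)\le s\}$ and $\{a:X_a(U_k)\le s\}$ are the same singleton, or one of them is empty. In both cases,
$$\sum_ac_a(I)\big(X_a(T_k)+X_a(U_k)\big)\ge2(1-\epsilon)c(I)+(s-1)\min\big\{c(I),\,2(c(I)-\max_ac_a(I))\big\}.$$
Take expectations and divide by 2. Then let $\epsilon\to0$ and $s\to\gamma$. □

### 3.3 Sufficiency with Three or More Arms

Assume $S2$ and (6). We describe a deterministic $S$-local algorithm $L_\gamma$ in which the pull count of one arm acts as a clock for the others. Put
$$V_k=\lceil\ln^2T_k\rceil,\qquad\epsilon_k=(\ln T_k)^{-1/4}.$$

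At round $T_k$, a most-pulled arm is named the *leader*, and $m_k$ is set to its empirical mean. The other arms are *followers*. The algorithm tests whether every follower $b$ satisfies
$$\max_{v\le N_b(T_k)}e_b(v,m_k+\epsilon_k)\ge\gamma\ln(T_k/2).\tag{7}$$

If the test fails, the epoch is *cautious*. An arm $a$ with $v$ pulls in total has index $-\infty$ if $v<V_k$, and $-\hat p_a(V_k)$ otherwise.

If the test passes, the epoch is *led*, and the indices are as follows.

| Arm $a$, with $v$ pulls in total | Index |
|---|---|
| Leader | $\ln v$ |
| Follower with $v<V_k$ | $e_a(v,m_k)/\gamma$ |
| Follower with $v\ge V_k$ and $\hat p_a(V_k)\le m_k+\epsilon_k$ | $+\infty$ |
| Follower with $v\ge V_k$ and $\hat p_a(V_k)>m_k+\epsilon_k$ (a *challenger*) | $\gamma\ln T_k-\hat p_a(V_k)$ |

A challenger thus waits until the leader has about $T_k^\gamma$ pulls. The delay gives the other followers time to be explored before the clock stops.

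**Lemma 4.** *If $S2$ holds, then $\limsup_TR^T_{L_\gamma,I}/\ln T\le\gamma\,c(I)$ for every $I\in\overline{\mathcal I}$.*

*Proof.* We may assume that $I$ has a non-optimal arm. Let $2\delta$ be the smallest positive difference between two means, and fix an optimal arm $\star$. For each arm $b$ whose mean is not the smallest, let $Z_b=\sup_ve_b(v,p_b-\delta)$. These variables are independent, and they satisfy Lemma 1(i) with a common $\eta>0$.

Let $G_k$ be the event that $|\hat p_a(v)-p_a|\le\epsilon_k/4$ for all $a$ and all $v\ge V_{k-1}$. By $S2$, the numbers $\ln T_{k-1}$, $\ln T_k$ and $\ln T_{k+1}$ are of the same order. Hoeffding's inequality therefore gives
$$\mathbb P(G_k^c)=\exp(-\Omega(\ln^{3/2}T_k)),\qquad\text{so}\qquad\sum_kT_{k+1}\mathbb P(G_k^c)<\infty.$$
It suffices to bound the regret incurred in epoch $k$ on $G_k$, for $k$ beyond a constant. We take $k$ so large that $T_{k-1}/n\ge V_{k-1}$ and $2\epsilon_k<\delta$. On $G_k$, each of $m_{k-1}$ and $m_k$ is then within $\epsilon_k/4$ of its leader's mean. There are three kinds of epoch.

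*Epochs led by an optimal arm.* There are no challengers, since $\hat p_b(V_k)\le p_\star+\epsilon_k/4\le m_k+\epsilon_k$. Fix $\xi\in(0,\delta)$, and take $k$ large enough that $\epsilon_k/4\le\xi$. A non-optimal arm $b$ with $v$ pulls is then pulled before round $T$ only if $e_b(v,p_\star-\xi)\le\gamma\ln T$. Each $v$ accounts for at most one pull. By Lemma 1(ii), the expected number of these pulls, over all such epochs together, is at most
$$\frac{\gamma\ln T}{\mathrm{kl}(p_b+\xi,p_\star-\xi)}+O(1).\tag{8}$$

*Epochs led by a non-optimal arm.* If $b$ is strictly better than the leader, then $m_k+\epsilon_k\le p_b-\delta$. So (7) gives
$$Z_b\ge\gamma\ln(T_k/2).\tag{9}$$
This applies to $\star$. Also, $\star$ is a challenger once it has $V_k$ pulls, so its index never exceeds $\max\{Z_\star/\gamma,\gamma\ln T_k\}$. The leader therefore gets at most $e^{Z_\star}+T_k^\gamma$ pulls. Followers with fewer than $V_k$ pulls get at most $nV_k$ in total, and arms of index $+\infty$ get none.

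It remains to consider a pull of a non-optimal challenger $b$. On $G_k$ such an arm is strictly better than the leader, so it satisfies (9). When $b$ is pulled, $\star$ cannot be a challenger, because it would then have a smaller index than $b$. Hence the index of $\star$ is its scaled evidence, and
$$Z_\star\ge\gamma(\gamma\ln T_k-1).$$
By independence, this inequality and (9) hold together with probability $O(T_k^{-(1+\eta)(\gamma+\gamma^2)})$. The expected regret from epoch $k$ in this case is thus at most
$$\mathbb E\big[(nV_k+T_k^\gamma+e^{Z_\star})\mathbf 1\{Z_\star\ge\gamma\ln(T_k/2)\}\big]+T_{k+1}\,O\big(T_k^{-(1+\eta)(\gamma+\gamma^2)}\big).$$
Both terms are $O(T_k^{-\eta})$: the first by Lemma 1(i), and the second because $T_{k+1}\le T_k^{\gamma+\gamma^2+o(1)}$. By (6), the sum over $k$ is finite.

*Cautious epochs.* On $G_k$ a cautious epoch has at most $nV_k$ non-optimal pulls. We show that such epochs are rare.

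Suppose that $G_{k-1}\cap G_k$ holds, and that epoch $k-1$ was either cautious or led by an optimal arm. Then a single optimal arm received all but at most $nV_{k-1}$ of its pulls. For large $k$, (6) shows that this arm has at least $T_k/2+1$ pulls at round $T_k$. It is the new leader, so $m_k+\epsilon_k\ge p_\star+3\epsilon_k/4$. Consider a follower $b$.

- If $N_b(T_k)\ge V_{k-1}$, Pinsker's inequality gives $e_b(V_{k-1},m_k+\epsilon_k)\ge V_{k-1}\epsilon_k^2/2$. This exceeds $\gamma\ln T_k$ for large $k$.
- If $N_b(T_k)<V_{k-1}$, then epoch $k-1$ was led. At its last pull in that epoch, the leader had index at least $\ln(T_k/2)$. So at that time $b$ had a count $v$ with $e_b(v,m_{k-1})\ge\gamma\ln(T_k/2)$. Moreover, $m_{k-1}\le p_\star+\epsilon_k/4\le m_k+\epsilon_k$.

In both cases (7) holds, and epoch $k$ is led. Using (9) for epoch $k-1$, we conclude that epoch $k$ is cautious with probability at most
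$$\mathbb P(G_{k-1}^c)+\mathbb P(G_k^c)+\mathbb P\{Z_\star\ge\gamma\ln(T_{k-1}/2)\}=O(1/T_{k-1}).$$
Since $V_k=O(\ln^2T_{k-1})$, cautious epochs contribute finite total regret.

Only (8) grows with $T$. Multiply it by $\Delta_b$, sum over $b$, and let $\xi\to0$. □

### 3.4 Two Arms

With two arms there is no pair to which Lemma 3 applies. The remaining obstacle is that the better arm's own mean may have been misjudged, an event of exponentially small probability.

**Lemma 5.** *Let $n=2$ and suppose that $S3$ fails. If $L$ is consistent and $S$-local, then $\limsup_TR^T_{L,I}/\ln T=\infty$ on every $I\in\overline{\mathcal I}$ with unequal means.*

*Proof.* Say $I=(p_1,p_2)$ with $p_1>p_2$. Suppose, for a contradiction, that $\mathbb E_I[N_2(t)]\le C\ln t$ for all $t\ge2$. There is $\kappa>0$ such that $\ln T_{k+1}\ge2\kappa T_k$ for infinitely many $k$. Let $T=T_k\to\infty$ along these, and generate the start on $I$. The event $E=\{N_2(T)\le\sqrt T\}$ has probability tending to 1.

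Choose $p_1<q_2<q_3<q_4<1$ with $\ln\frac{1-p_1}{1-q_3}\le\kappa/4$, and put $D=\ln\frac1{1-q_4}$. The log-likelihood ratio of one reward is at most $\kappa/4$ for $p_1$ against $q_3$. It is at most $D$ for $p_2$ against $q_2$ or $q_4$. With $\beta=\min\{\kappa/2,\kappa/(16CD)\}$, take the chain
$$\big(2,p_2,\lceil\kappa T/(4D)\rceil\big),\quad\big(1,p_1,\lceil e^{\beta T}\rceil\big),\quad\big(2,q_2,\lceil e^{\kappa T/2}\rceil\big),\quad\big(1,q_3,\lceil e^{\kappa T}\rceil\big).$$
Its instances are $J_1=I$, $J_2=(p_1,q_2)$, $J_3=(q_3,q_2)$ and $J=(q_3,p_2)$. By consistency, the regret on each fixed instance up to round $2u_3$ is at most $e^{o(T)}$. So (1) and (5) give
$$\begin{aligned}
\mathbb Q_{J_1}(A_1^c)&\le C\ln(2u_1)/u_0\le1/4+o(1),\\
\mathbb Q_{J_2}(E\setminus A_2)&\le e^{D\sqrt T+o(T)-\beta T}\to0,\\
\mathbb Q_{J_3}(E\setminus A_3)&\le e^{\kappa T/4+D\sqrt T+o(T)-\kappa T/2}\to0.
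\end{aligned}$$
By Lemma 2, $\mathbb Q_J\{N_2(u_3)<u_0\}\ge3/4-o(1)$.

On this event, the log-likelihood ratio of $\mathbb Q_J$ against $\mathbb P_{(q_3,q_4)}$ is at most $\kappa T/4+D(u_0-1)\le\kappa T/2$. Hence (1) bounds the same probability by $e^{\kappa T/2+o(T)}/(u_3-u_0)\to0$, a contradiction. □

For sufficiency we describe an algorithm $L'$ for general $n$, which we shall use again in Section 4.1. Assume (6), and now let $V_k=\lceil T_k/(3n)\rceil$.

In epoch $k$, an arm is *mature* once it has $V_k$ pulls in total, and its *score* is then $\hat p_a(V_k)$. Some arm is mature at round $T_k$. The leader is the mature arm of highest score, with ties going to the incumbent and then by label. Call its score $m$. An arm $a$ with $v$ pulls has index $\ln v$ if it is the leader, $e_a(v,m)$ if it is immature, and $+\infty$ otherwise.

When an arm matures, the leader may change, which calls for an extra synchronisation. The last immature arm needs none. It produces the same pulls by taking index $-\infty$ if its score exceeds $m$, and $+\infty$ otherwise. So $L'$ uses at most $n-2$ extra synchronisations per epoch. In particular, it is $S$-local when $n=2$.

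**Lemma 6.** *If $S3$ holds, then $L'$ is optimal.*

*Proof.* Define $\delta$, $\star$, $Z_\star$ and $\eta$ as in Lemma 4, and fix $\xi\in(0,\delta)$. Let $G_k$ be the event that $|\hat p_a(V_k)-p_a|\le\xi$ for all $a$. Then $\mathbb P(G_k^c)\le2ne^{-2\xi^2V_k}$, so $S3$ gives
$$\sum_kT_{k+1}\mathbb P(G_k^c)<\infty.\tag{10}$$
We may again confine attention to epoch $k$ on $G_k$. Under an optimal leader we have $m\ge p_\star-\xi$, so the pulls of a non-optimal arm $b$ obey (8) with 1 in place of $\gamma$.

Under a non-optimal leader, every optimal arm is immature and $m\le p_\star-\delta$. The index of $\star$ is then at most $Z_\star$. So non-optimal leaders receive at most $ne^{Z_\star}$ pulls in the epoch, and the number $Y_k$ of rounds spent under them is at most $nV_k+ne^{Z_\star}$.

Suppose that $G_{k-1}\cap G_k$ holds and $Y_k>0$. No optimal arm is mature at round $T_k$, so more than $2T_k/3$ of the earlier pulls were non-optimal. At most $T_k/3$ of them preceded epoch $k-1$, and at most $nV_{k-1}\le T_k/9+n$ went to immature arms in that epoch. For large $k$, at least $T_k/5$ therefore went to its non-optimal leaders. This implies the event $F_k=\{e^{Z_\star}\ge T_k/(5n)\}$.

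On $G_k$, we have $Y_k=O(e^{Z_\star})$ if $F_k$ occurs, and $Y_k=O(T_k)$ otherwise. Thus
$$\mathbb E[Y_k\mathbf 1_{G_k}]\le O\big(\mathbb E[e^{Z_\star}\mathbf 1_{F_k}]\big)+O(T_k)\,\mathbb P(G_{k-1}^c).$$
This is summable, by Lemma 1(i), (6) and (10). Let $\xi\to0$. □

### 3.5 Worst-case Regret

Write $W_L(t)=\sup_{I\in\overline{\mathcal I}}R^t_{L,I}$.

**Lemma 7.** *There is a universal constant $C$ with the following property. Let $L$ be $S$-local, $k\ge1$ and $w\ge1$. If $W_L(t)\le w\sqrt t$ for all $t\in[T_k,T_{k+1}]$, then $\ln(T_{k+1}/T_k)\le Cw^2$.*

*Proof.* In every instance below, all arms except 1 and 2 have mean 0. Write $T=T_k$, and generate the start with $p_1=p_2=1/2$. Put
$$d=\frac1{4\sqrt T},\qquad q_j=\frac12-d\,2^{-j},\qquad u_j=16^j\big\lceil(1200\,w/d)^2\big\rceil.$$
Let $a_j$ be arm 1 for even $j$ and arm 2 for odd $j$. If $T_{k+1}<2u_1$, then $T_{k+1}/T=O(w^2)$ and we are done. Otherwise let $m$ be the largest odd number with $2u_m\le T_{k+1}$, so that $T_{k+1}<512u_m$.

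In $J_j$, every arm other than $a_j$ has gap at least $d\,2^{-j}$. By (5) and Markov's inequality,
$$\mathbb P_{J_j}(A_j^c)\le\frac{w\sqrt{2u_j}}{d\,2^{-j}u_{j-1}}\le\frac{23}{1200}\,2^{-j}.$$
The laws $\mathbb Q_{J_j}$ and $\mathbb P_{J_j}$ differ on at most $T$ pulls, by at most $d$, and $e^{6Td^2}<2$. So (4) gives
$$\sum_{j=1}^m\mathbb Q_{J_j}(A_j^c)\le\sqrt{46/1200}\,\sum_{j\ge1}2^{-j/2}<\frac12.$$
By Lemma 2, the event $F=\{N_1(u_m)<u_0\}$ has $\mathbb Q_J(F)\ge1/2$.

Let $J'$ give mean $1/2+d$ to arm 1 and mean $q_m$ to arm 2. Whether $F$ occurs does not depend on the rewards of arm 1 after its first $u_0$, so we may draw those from $J'$. The resulting law differs from $\mathbb P_{J'}$ on at most $T+u_0\le2u_0$ pulls, by at most $2d$. By (4),
$$\mathbb P_{J'}(F)\ge\tfrac14e^{-48u_0d^2}=e^{-O(w^2)}.$$
Hence $w\sqrt{u_m}\ge R^{u_m}_{L,J'}\ge d\,(u_m/2)\,e^{-O(w^2)}$, which gives $u_m\le Te^{O(w^2)}$. All the implied constants are universal. □

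### 3.6 Final Result

**Theorem 1.** *Let $S$ be a schedule, and consider Bernoulli instances in $[0,1)^n$.*

*(a) For $n\ge3$, an optimal $S$-local algorithm exists if and only if $S1$ holds. A logarithmic one exists if and only if $S2$ holds.*

*(b) For $n\ge3$, let $\Gamma$ be the infimum of those $g$ for which some $S$-local algorithm has $\limsup_TR^T_{L,I}/\ln T\le g\,c(I)$ on every instance. Then $(1+\gamma)/2\le\Gamma\le\gamma$.*

*(c) For $n=2$, an optimal $S$-local algorithm exists if and only if $S3$ holds. The same is true of a logarithmic one.*

*(d) For $n\ge2$, an $S$-local algorithm with $W_L(T)=O(\sqrt T)$ exists if and only if $S4$ holds.*

*Proof.* Optimal and logarithmic algorithms are consistent, so our lower bounds apply to them.

Consider an instance with one optimal arm and $n-1\ge2$ equal non-optimal arms. On it, the bound in Corollary 1 equals $c(I)(1+\gamma)/2$. This exceeds $c(I)$ if $S1$ fails, and is infinite if $S2$ fails. Together with Lemma 4, this proves (a) and (b). Lemmas 5 and 6 prove (c).

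Necessity in (d) is Lemma 7. For sufficiency we use MOSS (Audibert and Bubeck, 2009). Given a horizon $H$, MOSS pulls the arm that maximises
$$\hat p_a(v)+\sqrt{\max\{0,\ln(H/(nv))\}/v},$$
where $v$ is that arm's count and unpulled arms come first. Its regret over $H$ rounds is at most $49\sqrt{nH}$. Assume (6), and restart MOSS in each epoch with $H$ equal to the epoch's length. The result is $S$-local, and its regret at any round $T$ of epoch $k\ge1$ is $O(\sqrt{nT_{k+1}})$. Under $S4$ this is $O(\sqrt T)$. □

The counts in Section 1 follow from the conditions.

- $S1$ implies $\log_2\ln T_k\le k+o(k)$, and $S2$ implies $\ln\ln T_k=O(k)$. The schedule $T_k=2^{2^k}$ satisfies both conditions.
- $S3$ implies $\log^*T_k\le k+O(1)$. It is satisfied by $T_1=100$, $T_{k+1}=\lceil e^{\sqrt{T_k}}\rceil$. For this schedule $\sqrt{T_{k+1}}/4\ge\exp(\sqrt{T_k}/4)$, so $\log^*T_k\ge k-O(1)$.
- $S4$ implies $\ln T_k=O(k)$, and is satisfied by $T_k=2^k$.

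## 4 Discussion

### 4.1 Synchronisation on Demand

So far the schedule has been fixed in advance. Now let the algorithm decide before each round whether to synchronise, using the seed and the entire history. Say that it has *budget* $B$ if, for every seed and reward sequence, it synchronises at most $B(T)$ times by round $T$. A challenger can now announce itself, and the gap between two and three arms shrinks to at most a constant factor.

**Theorem 2.** *For every $n\ge2$, some optimal algorithm has budget $(n-1)\log^*T+O(1)$. The budget of every logarithmic algorithm is at least $\frac12\log^*T-O(1)$.*

*Proof.* For the first claim, apply Lemma 6 with $T_1=100$ and $T_{k+1}=\lceil e^{\sqrt{T_k}}\rceil$.

For the second, let $L$ be logarithmic. Given $T$, put
$$u_0=u_1=\lceil e^{4T}\rceil,\qquad u_2=\lceil e^{10T}\rceil,\qquad u_3=\lceil\exp(e^{6T})\rceil,\qquad\phi(T)=2u_3.$$
For $x\in\{0,1\}^T$, let $\Omega_x$ be the set of seeds for which, if the first $T$ rewards are $x$, no continuation causes a synchronisation in $(T,\phi(T)]$. We claim that for all large $T$, every $\Omega_x$ has probability at most $4^{-T}$.

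Suppose that some $\Omega_x$ has greater probability. Form a start, with $T'=\phi(T)$, by conditioning the seed on $\Omega_x$ and supplying the rewards $x$. For every $J\in[1/4,3/4]^n$ we have $d\mathbb Q_J/d\mathbb P_J\le16^T\le e^{3T}$.

Use the chain with arms $1,2,1,2$, means $0.3,0.4,0.5,0.6$ and counts $u_0,\dots,u_3$. Give all other arms mean $1/4$. By (1) and (5),
$$\mathbb Q_{J_j}(A_j^c)\le e^{3T}\,O(\ln u_j)/u_{j-1}=o(1),\qquad j=1,2,3.$$
Lemma 2 gives $\mathbb Q_J\{N_1(u_3)<u_0\}=1-o(1)$. Now compare $\mathbb Q_J$ with the instance obtained from $J$ by raising the mean of arm 1 to $0.7$. By (1), the same probability is at most
$$e^{3T}4^{u_0}\,O(\ln u_3)/(u_3-u_0)=o(1).$$
These estimates are uniform in $x$, so they contradict each other for large $T$. This proves the claim.

Let $t_{j+1}=\phi(t_j)$, with $t_1$ large. The sets $\Omega_x$, over all strings of lengths $t_1,t_2,\dots$, have total probability at most $\sum_j2^{-t_j}<1$. For a seed outside all of them, we can extend a reward sequence stage by stage so that a synchronisation occurs in every interval $(t_j,t_{j+1}]$. Since $8\phi(T)\le\exp(e^{8T})$, we have $\log^*t_j\le2j+O(1)$, and the bound follows. □

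### 4.2 Earlier Work

The closest work is that of Gore and Kalyanakrishnan (2026), on indices that are never synchronised. They observe that the non-optimal arms of a three-armed instance replay a two-armed instance on a compressed clock. That idea underlies Lemma 3, where it is combined with two changes of measure across a synchronisation. The running extremum of an index, used in Lemma 2, is the "prevailing charge" of Weber (1992).

Our algorithms borrow from IMED (Honda and Takemura, 2015) the comparison of an arm's evidence with the logarithm of another arm's count. Taking the most-pulled arm as leader appears in Chan (2020).

A batched algorithm with a fixed grid (Perchet et al., 2016) is $S$-local: an arm's index is the round of its next planned pull. Jin et al. (2021) show that an anytime batched algorithm cannot be asymptotically optimal with $O(\ln\ln T)$ batches. Theorem 1 shows that local indices can be, and gives the leading constant.

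Doubling tricks (Besson and Kaufmann, 2018) are also $S$-local when applied to an index that depends only on the horizon and the arm's own data. Our lower bounds hold for these, whether or not data are kept from one epoch to the next.

### 4.3 Remaining Questions

The four conditions in Theorem 1 are exact, but some constants are not. For $2<\rho<\infty$ we have determined the excess $\Gamma-1$ only within a factor of 2. In Theorem 2 the coefficient of $\log^*T$ lies between $1/2$ and $n-1$. That theorem concerns budgets that hold on every run, and gives no lower bound on the expected number of synchronisations. Finally, our instance-wise guarantees are asymptotic, and we have not examined their lower-order terms.
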